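# A Short Proof That the Path Inequalities Define Facets of the Graphical Traveling Salesman Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols, Fonlupt and Naddef proved that the inequality of a path configuration in a graph is valid for the graphical traveling salesman polyhedron and defines a facet. We give a short, self-contained proof. Validity is the sum of two counts, and the tours needed for the facet property all come from one formula. The same proof gives the validity of the wheelbarrow and bicycle inequalities. Their facet property is deduced from the path case, for bicycles under the original hypothesis that end blocks two steps apart are adjacent.

## 1. Introduction

Let $G=(N,E)$ be a connected graph, possibly with parallel edges. A *tour* is a nonnegative integer vector $x\in\mathbb R^E$ such that the multigraph on $N$ with $x_e$ copies of each edge $e$ is connected and has even degrees. The convex hull of the tours is the graphical traveling salesman polyhedron $GTSP(G)$. We write $\delta(W)$ for the set of edges with exactly one end in $W$, $x(U)$ for $\sum_{e\in U}x_e$, and $\chi^U$ for the incidence vector of $U$. Every tour satisfies

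$$x(\delta(W))\ \text{ is even and at least } 2\qquad\text{for }\emptyset\ne W\subsetneq N. \tag{1.1}$$

Cornuéjols, Fonlupt and Naddef [4] extended the comb inequalities of Grötschel and Padberg [6] to the path, wheelbarrow and bicycle inequalities. Their main result is that the path inequalities are valid and define facets of $GTSP(G)$. They obtain validity by rerouting a minimal counterexample in several cases. For the facet property they determine the coefficients on a skeleton, and then appeal to a suitable tour through each remaining edge.

Later proofs of validity place the inequalities in larger classes. Fleischmann [5] introduced the star inequalities, Naddef and Pochet [7] derived path and star inequalities by sequential lifting of slack variables, and Cook, Espinoza and Goycoolea [3] introduced the generalized domino-parity inequalities. Naddef and Rinaldi [8] carried the facet property over to the classical traveling salesman polytope.

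The proof below needs no rerouting, induction or lifting. We give each node a height between 0 and 1. A tour that omits a step inside a tooth saves some vertical travel, but it must leave that tooth more often, and the two amounts cancel. For the facet property, we add a path of nondecreasing height to the skeleton and discard at most two doubled edges.

Several ingredients are not new. Writing these inequalities with nested handles and disjoint teeth is standard [5, 7]. The alternative "a tooth is crossed internally or left more often", combined with parity, is the familiar argument for combs (see [1]); here it is applied to all levels together. The indirect method for facets, the tours confined to the skeleton, and the idea of adjoining the missing end nodes to a wheelbarrow or bicycle come from [4]. What is offered here is the shortened argument as a whole, in particular formula (3.1) and the reduction in Section 4. The comparison with [3, 5, 7] concerns their methods and is not a line-by-line one, so no priority is claimed for the individual counts in Section 2.

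In Section 2 we define the path inequalities and prove their validity. In Section 3 we show that they define facets. These two sections give Theorems 3.1 and 3.2 of [4]. Section 4 treats wheelbarrows and bicycles, which are Theorems 3.4 and 3.5 there. No result from the references is used in the proofs.

## 2. The Path Inequalities

A *path configuration* consists of

(2.1) an odd integer $k\ge3$ and integers $n_1,\dots,n_k\ge2$;

(2.2) a partition of $N$ into nonempty *blocks* $A$, $Z$ and $B^i_j$ ($1\le i\le k$, $1\le j\le n_i$), each inducing a connected subgraph,

such that

(2.3) for each $i$, consecutive blocks of the sequence $B^i_0=A,\ B^i_1,\dots,B^i_{n_i},\ B^i_{n_i+1}=Z$ are joined by an edge.

Put $w_i=1/(n_i-1)$. The *path inequality* is

$$fx\ \ge\ a,\qquad\text{where } a=1+\sum_{i=1}^k\frac{n_i+1}{n_i-1}=k+1+2\sum_{i=1}^k w_i . \tag{2.4}$$

The coefficient $f_e$ is 0 inside a block and 1 between $A$ and $Z$. Between any other two blocks $B^i_j,B^i_p$ of one sequence it is $|j-p|w_i$. Between $B^i_j$ and $B^r_p$, with $i\ne r$, $1\le j\le n_i$ and $1\le p\le n_r$, it is

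$$\max\{pw_r-(j-2)w_i,\ jw_i-(p-2)w_r\}=\bigl|(j-1)w_i-(p-1)w_r\bigr|+w_i+w_r .$$

Call $T_i=B^i_1\cup\dots\cup B^i_{n_i}$ a *tooth*. Define the *height* $h$ to be 0 on $A$, 1 on $Z$, and $(j-1)w_i$ on $B^i_j$ for $1\le j\le n_i$. Thus every tooth rises from height 0 to height 1 in steps of $w_i$. All the cases above are then covered by

$$f_{uv}=|h(u)-h(v)|+\sum_{i:\ uv\in\delta(T_i)}w_i .$$

With $H_\lambda=\{v\in N:h(v)<\lambda\}$, this reads

$$fx=\int_0^1x(\delta(H_\lambda))\,d\lambda+\sum_{i=1}^k w_i\,x(\delta(T_i)). \tag{2.5}$$

**Theorem 2.1** *The inequality of a path configuration holds for every tour of $G$.*

**Proof:** Let $x$ be a tour. The heights of $T_i$ divide $[0,1]$ into open intervals of length $w_i$, the *steps* of $T_i$. Call a step of $T_i$ *omitted* if $x$ uses no edge joining a node of $T_i$ below the step to a node of $T_i$ above it. Let $m_i$ be the number of omitted steps of $T_i$.

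These steps cut $T_i$ into $m_i+1$ nonempty pieces, and no edge of $x$ joins two of them. Applying (1.1) to each piece gives

$$x(\delta(T_i))\ge 2+2m_i. \tag{2.6}$$

Next let $\lambda\in(0,1)$ be different from all heights, and let $m(\lambda)$ be the number of teeth whose step containing $\lambda$ is omitted. Each of the other teeth contains an edge of $x$ in $\delta(H_\lambda)$, so $x(\delta(H_\lambda))\ge k-m(\lambda)$. Therefore

$$x(\delta(H_\lambda))\ge k+1-2m(\lambda). \tag{2.7}$$

This is immediate if $m(\lambda)\ge1$. If $m(\lambda)=0$, it holds because the left side is even and $k$ is odd.

Since $\int_0^1 m(\lambda)\,d\lambda=\sum_i m_iw_i$, substitution in (2.5) yields

$$fx\ \ge\ k+1-2\sum_i m_iw_i+\sum_i w_i(2+2m_i)\ =\ a.\qquad\blacksquare$$

## 3. Facets from Path Configurations

Call a tour *tight* if $fx=a$. Let $\bar G$ be obtained from $G$ by shrinking every block to a node, keeping parallel edges and deleting loops.

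**Lemma 3.1** *Suppose that $\bar G$ has a tight tour, and that every linear function constant on the tight tours of $\bar G$ is a multiple of $f$. Then (2.4) defines a facet of $GTSP(G)$.*

**Proof:** Every tour of $\bar G$ extends to a tour of $G$ by edges inside the blocks. Indeed, add two copies of a spanning tree of each block. Each block then has an even number of nodes of odd degree; pair them, and join each pair by a path inside the block. This does not change $fx$, so $G$ has a tight tour.

Let $cx=c_0$ hold for all tight tours of $G$. Adding two copies of an edge $e$ inside a block preserves tightness, so $c_e=0=f_e$. Hence $c$ is constant on the tight tours of $\bar G$. It follows that $c=\alpha f$ and $c_0=\alpha a$ for some $\alpha$, so the affine hull of the tight tours is the hyperplane $fx=a$. Adding two copies of an edge with $f_e>0$ gives a tour outside this hyperplane. Thus the face has dimension $|E|-1$ and the polyhedron has dimension $|E|$. ∎

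We now work in $\bar G$. By (2.3) we can choose, for each $i$, a path $P_i$ from $A$ to $Z$ through the nodes of $T_i$ in order. It has $n_i+1$ edges, each with coefficient $w_i$. The *skeleton* $S=P_1\cup\dots\cup P_k$ satisfies $f(S)=\sum_i(1+2w_i)=a-1$.

For an edge $e\notin S$, name its ends $u,v$ so that $h(u)\le h(v)$, with $u=A$ if $A$ is an end and $v=Z$ if $Z$ is an end. Let $Q_e$ be the path that climbs the skeleton from $A$ to $u$, follows $e$, and climbs the skeleton from $v$ to $Z$. Here we climb within the path $P_i$ containing the node in question, and the first or last part is empty if $u=A$ or $v=Z$.

Let $Q$ be one of the paths $P_i$ or $Q_e$, and let $I$ be the set of indices of the teeth it meets. Then $|I|\le2$. For each $i\in I$ choose an edge $g_i\in Q\cap P_i$ as follows. If $Q=P_i$, any edge is allowed. If $Q=Q_e$, take the edge of $P_i$ at $Z$ when $Q$ uses it, and otherwise the edge of $P_i$ at $A$. We call

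$$x=\chi^S+\chi^Q-2\sum_{i\in I}\chi^{\{g_i\}} \tag{3.1}$$

a *basic vector*.

**Lemma 3.2** *Every basic vector is a tight tour of $\bar G$. Every linear function constant on the basic vectors is a multiple of $f$.*

**Proof:** The vector (3.1) is nonnegative because $g_i\in S\cap Q$. Its degrees are even because $A$ and $Z$ are the only nodes of odd degree in $S$, and also in $Q$. It is connected because each $P_i$ loses at most one edge and, as $k>|I|$, some $P_i$ loses none.

The height never decreases along $Q$, and $Q$ enters and leaves each tooth it meets exactly once. Hence

$$f(Q)-2\sum_{i\in I}f_{g_i}=\Bigl(1+2\sum_{i\in I}w_i\Bigr)-2\sum_{i\in I}w_i=1, \tag{3.2}$$

and $fx=f(S)+1=a$.

Now let $c$ be constant on the basic vectors. Then there is a number $\alpha$ such that, for all of them,

$$c(Q)-2\sum_{i\in I}c_{g_i}=\alpha. \tag{3.3}$$

Taking $Q=P_i$ and varying $g_i$ shows that $c$ has one value on all $n_i+1$ edges of $P_i$. By (3.3) this value is $\alpha/(n_i-1)=\alpha w_i$. So $c-\alpha f$ vanishes on $S$. For $e\notin S$, take $Q=Q_e$ and subtract $\alpha$ times (3.2) from (3.3). What remains is $c_e-\alpha f_e=0$. ∎

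**Theorem 3.3** *The inequality of a path configuration defines a facet of $GTSP(G)$.*

**Proof:** Combine Lemmas 3.1 and 3.2. ∎

## 4. Wheelbarrows and Bicycles

From now on, indices of teeth are read modulo $k$. Write $b_i=B^i_1$ and $t_i=B^i_{n_i}$ for the bottom and top blocks of $T_i$.

A *wheelbarrow configuration* is defined like a path configuration, except that $Z$ is absent and $t_i$ is adjacent to $t_{i+1}$ for every $i$. In a *bicycle configuration* $A$ is absent too, and $b_i$ is also adjacent to $b_{i+1}$ for every $i$. In both cases the inequality is (2.4), with the same formula for $f$.

**Theorem 4.1** *The inequality of a wheelbarrow or bicycle configuration holds for every tour of $G$.*

**Proof:** The proof of Theorem 2.1 makes no use of $A$ or $Z$. ∎

**Theorem 4.2** *The inequality of a wheelbarrow configuration defines a facet of $GTSP(G)$. So does that of a bicycle configuration in which $t_i$ is adjacent to $t_{i+2}$ and $b_i$ is adjacent to $b_{i+2}$ for every $i$.*

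**Proof:** Lemma 3.1 and its proof apply unchanged, so we work in $\bar G$. Fix one edge for each adjacency $t_it_j$ or $b_ib_j$ required by the hypotheses, and call these edges *links*.

Form $G^+$ from $\bar G$ by adding a node $Z$ with edges $t_iZ$ and, for a bicycle, a node $A$ with edges $Ab_i$. Then $G^+$ carries a path configuration. To *split off* two edges $t_iZ,t_jZ$ is to replace them by the link $t_it_j$, and likewise at an added node $A$. This preserves the degrees of the nodes of $\bar G$. It also preserves $fx$, since a link between $T_i$ and $T_j$ has coefficient $w_i+w_j$.

We first show that, in every basic vector of $G^+$, all edges at the added nodes can be split off so as to leave a connected multigraph on the nodes of $\bar G$. The result is then a tight tour of $\bar G$. Let $t_rZ$ be the last edge of $Q$. Its multiplicity in (3.1) is 0 or 2, and every other edge $t_sZ$ has multiplicity 1. For a bicycle the same holds at $A$ for the first edge $Ab_i$ of $Q$.

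*Wheelbarrows.* If $t_rZ$ has multiplicity 0, use the links $t_{r+1}t_{r+2},\ t_{r+3}t_{r+4},\dots,t_{r-2}t_{r-1}$. If it has multiplicity 2, use the other links of the cycle $t_1\dots t_k$.

When $Q=P_r$, the only nodes not joined to $A$ along the skeleton are those of $T_r$ above $g_r$. If there are any, the link $t_rt_{r+1}$ attaches them. When $Q=Q_e$, no tooth loses an internal edge, and each keeps its skeleton edge to $A$, except possibly one tooth that is joined to $T_r$ by $e$. So the result is connected.

*Bicycles.* Let $(p,q,s,\dots)$ be a sequence of distinct indices whose consecutive terms differ by $\pm1$ or $\pm2$. Its *zigzag* is the set of links $t_pt_q,\ b_qb_s,\dots$, taken alternately at the top and at the bottom.

Suppose first that $i=r$. The multiplicities of $Ab_r$ and $t_rZ$ are $(2,0)$, $(0,2)$ or $(2,2)$.

- For $(2,0)$, use the zigzag of $(r+1,r+2,\dots,r+k-1)$ together with $b_rb_{r+1}$ and $b_rb_{r-1}$. The zigzag has $k-2$ links, so it begins and ends at the top, and the degrees are correct.
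- For $(0,2)$, exchange top and bottom.
- For $(2,2)$, use the links for $(2,0)$, but replace $t_{r+1}t_{r+2}$ by $t_{r+1}t_r$ and $t_rt_{r+2}$.

In each case the teeth other than $T_r$ are intact and chained together, and each of the one or two pieces of $T_r$ is attached to them.

Suppose next that $i\ne r$. Then all teeth are intact, and both $Ab_i$ and $t_rZ$ have multiplicity 0. Number the teeth so that $i=0$ and $0<r<k$. List the even integers of $[0,r)$ in increasing order, then the odd ones in decreasing order, then $k-1,k-2,\dots,r$. (This is the usual Hamilton path in the square of a cycle; compare [2].) Its zigzag has $k-1$ links and connects all the teeth. It meets every top except $t_r$ and every bottom except $b_i$ exactly once, as required.

It remains to determine the coefficients. Let $c$ be constant on the tight tours of $\bar G$. As $k$ is odd, the equations $z_s+z_{s+1}=c_{t_st_{s+1}}$ have a solution. Put $c_{t_sZ}=z_s$, and for a bicycle define $c_{Ab_s}$ in the same way. Splitting off onto a link between consecutive teeth now preserves $cx$.

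Other links occur only in bicycles with $k\ge5$. For these let $\varepsilon_s=c_{t_st_{s+2}}-z_s-z_{s+2}$. In the tour built for $Q=P_r$ with multiplicities $(2,0)$, interchange $r+2$ and $r+3$ in the sequence. This gives another tight tour, in which $t_{r+1}t_{r+2}$ and $t_{r+3}t_{r+4}$ are replaced by $t_{r+1}t_{r+3}$ and $t_{r+2}t_{r+4}$. Hence $\varepsilon_{r+1}+\varepsilon_{r+2}=0$ for every $r$. Since $k$ is odd, all $\varepsilon_s$ vanish. The same argument applies at the bottom.

Thus splitting off always preserves $cx$, and the extended function $c$ is constant on the basic vectors of $G^+$. By Lemma 3.2 it is a multiple of $f$, and Lemma 3.1 completes the proof. ∎
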